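# UNIFORMLY LIPSCHITZIAN MAPPINGS OF A HILBERT BALL WITH UNIFORMLY SEPARATED ORBITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly $L$-Lipschitzian self-mapping of a Hilbert ball is known to have a fixed point when $L<\pi/2$. We prove that, for every $L>\pi/2$, the unit ball of an infinite-dimensional Hilbert space has a uniformly $L$-Lipschitzian self-mapping $T$ with $\|T^nx-x\|\ge\delta>0$ for all $x$ and all $n\ge1$. Thus $\pi/2$ is also the threshold for approximate fixed points and approximate periodic points; the endpoint itself is left open. For $L>\pi/2$, every nonexpansive self-mapping of a closed subset of a Hilbert space has a uniformly $L$-Lipschitzian extension to a larger Hilbert space with no new periodic points. On the unit ball of $\ell^2$, the number of evaluations that a deterministic method needs to reach residual $\varepsilon$ is polynomial in $1/\varepsilon$ for $L<\pi/2$. For $L>\pi/2$ and small $\varepsilon$ it is unbounded, even over asymptotically nonexpansive mappings.

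*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J26.

*Key words and phrases.* Uniformly Lipschitzian mapping, generalized asymptotically quasi-nonexpansive mapping, approximate fixed point, minimal displacement.

## 1. Introduction

Let $C$ be a nonempty subset of a real Hilbert space $H$, and write $F(T)$ for the fixed point set of $T:C\to C$. We call $T$

(i) *nonexpansive* if it is $1$-Lipschitzian;

(ii) *uniformly $L$-Lipschitzian* if every iterate $T^n$ is $L$-Lipschitzian;

(iii) *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitzian, where $k_n\ge1$ and $k_n\to1$;

(iv) *generalized asymptotically quasi-nonexpansive* if
$$\|T^nx-p\|\le k_n\|x-p\|+c_n\qquad(x\in C,\ p\in F(T),\ n\ge1),$$
where $k_n\ge1$, $c_n\ge0$, $k_n\to1$ and $c_n\to0$.

We say that $T$ has *approximate fixed points* if $\inf_{x\in C}\|Tx-x\|=0$.

In 2013, following work of Kim and Xu [9] on class (iii), Cholamjiak, Cholamjiak and Suantai [5] studied a hybrid method for an equilibrium problem and countably many mappings satisfying (ii) and (iv). For one mapping, their result is the following.

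**Theorem 1.1** ([5, Corollary 4.3]). *Let $C$ be closed and convex, and let $T:C\to C$ satisfy* (ii) *and* (iv)*, with $F(T)$ nonempty and bounded. Let $\beta_n\in[0,1)$ with $\limsup\beta_n<1$. Starting from $x_0\in H$ and $C_1=C$, put*
$$\begin{cases}x_n=P_{C_n}x_0,\qquad y_n=\beta_nx_n+(1-\beta_n)T^nx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2-\beta_n(1-\beta_n)\|T^nx_n-x_n\|^2+(1-\beta_n)e_n\},\end{cases}$$
*where $e_n=(k_nd_n+c_n)^2-d_n^2$ and $d_n=\sup_{p\in F(T)}\|x_n-p\|$. Then $x_n\to P_{F(T)}x_0$ in norm.*

The proof rests on two facts: the method produces approximate fixed points, and $F(T)$ is closed and convex. Both are derived with the help of (iv). On a bounded set, however, (iv) places no restriction on any given finite number of iterates. A guarantee that does not depend on $k_n$ and $c_n$ should therefore be sought in (ii).

**Question.** For which $L$ does condition (ii) alone give approximate fixed points, a bound on the work needed to find them, or information about $F(T)$?

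The corresponding question for exact fixed points goes back to Goebel and Kirk [7]. Lifschitz [10] proved existence for $L<\sqrt2$, and Baillon [1] found a fixed point free example with $L=\pi/2$. In 2026, Tingley and Tingley [14] and Ma [12] closed the gap.

**Theorem 1.2** ([12, 14]). *If $C\subset H$ is nonempty, bounded, closed and convex, and $T:C\to C$ is uniformly $L$-Lipschitzian with $L<\pi/2$, then $F(T)\ne\emptyset$.*

Ma also showed that $F(T)$ is then a Hölder retract of $C$.

This does not settle the question above. Baillon's mapping acts as the shift on the unit sphere, so it has approximate fixed points. Lipschitz mappings without approximate fixed points were found by Benyamini and Sternfeld [4] and by Lin and Sternfeld [11]. The standard uniformly Lipschitzian example is $-r$, where $r$ is a Lipschitz retraction of the ball onto the sphere. In Hilbert space, such a retraction must have constant greater than $4$ (see [8]), and the construction in [2] has constant about $29$. Moreover, every orbit of $-r$ is eventually periodic.

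We prove the following results.

- For every $L>\pi/2$, the unit ball of an infinite-dimensional Hilbert space has a uniformly $L$-Lipschitzian self-mapping all of whose orbits are $\delta$-separated, for one $\delta>0$ (Theorem 4.1).
- For every $L>\pi/2$, any nonexpansive self-mapping of any closed set has a uniformly $L$-Lipschitzian extension to a larger Hilbert space with no new periodic points (Theorem 4.2). In particular, every closed set becomes a fixed point set in the larger space.
- On the unit ball of $\ell^2$, deterministic methods admit a polynomial bound independent of $k_n$ and $c_n$ when $L<\pi/2$. For small residuals they admit no such bound, polynomial or otherwise, when $L>\pi/2$ (Theorem 4.4).

The main tool is Theorem 3.2. Baillon's example bends a ball onto a hemisphere with Lipschitz constant $\pi/2$. We show that a general union of balls, described by a continuous convex function, can be bent with the same constant.

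## 2. Preliminaries

We write $B$ for the closed unit ball of the Hilbert space under discussion and $P$ for the metric projection onto $B$. Thus $Px=x/\max\{1,\|x\|\}$, and $P$ is nonexpansive. Products carry the Hilbert sum norm. Throughout, $\alpha=\pi/2$.

**Lemma 2.1** ([4]). *In every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

**Lemma 2.2** (see [3, Chapters 12 and 23]). *Let $\Phi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $\gamma>0$.*

(i) *The function $f\mapsto\gamma\Phi(f)+\|f-x\|^2$ has a unique minimizer $J_\gamma x$. It satisfies $2(x-J_\gamma x)\in\gamma\,\partial\Phi(J_\gamma x)$ and depends continuously on $(\gamma,x)$.*

(ii) *The minimum value $e(x)$ is a convex, Fréchet differentiable function of $x$, and*
$$0\le e(x')-e(x)-\langle\nabla e(x),x'-x\rangle\le\|x'-x\|^2.$$

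**Lemma 2.3** (Kirszbraun; see [8]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.4** ([14, Lemma 3]). *A plane curve of length $\ell$ that joins the two coordinate axes contains a point of norm at most $\ell/\alpha$.*

## 3. Results for convex functions

This section provides the ingredients of the construction. For $0\le\psi<\alpha$, put
$$\kappa=\frac{\psi}{\sin\psi},\qquad\theta=1-\frac\kappa\alpha,\qquad\varphi=1-\frac{\cos\psi+\psi\sin\psi}{\alpha},\qquad\tau=\theta\tan\psi,\tag{3.1}$$
where $\kappa(0)=1$.

**Lemma 3.1.** *The functions $\theta$ and $\varphi$ are positive, $\theta$ decreases to $0$, and $\tau'=\varphi/\cos^2\psi$. Moreover, $\sigma=\theta\cos\psi/\varphi$ satisfies*
$$1+\sigma^2\le2\kappa\sigma.\tag{3.2}$$

*Proof.* Both $\kappa$ and $\cos\psi+\psi\sin\psi$ increase strictly from $1$ to $\alpha$. The formula for $\tau'$ follows by differentiating $\tau=(\sin\psi-\psi/\alpha)/\cos\psi$.

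Put $c=\cos\psi$. We have $\kappa=I(c)$, where $I(c)=\int_0^\alpha(1+c\cos t)^{-1}dt$. Also $\alpha\varphi=\int_\psi^\alpha t\cos t\,dt$. Hence $\alpha\theta=c\,U(c)$ and $\alpha\varphi=c^2Q(c)$, where
$$U(c)=\int_0^\alpha\frac{\cos t}{1+c\cos t}\,dt,\qquad Q(c)=\int_0^1s\,I(cs)\,ds.$$
Thus $\sigma=U/Q$. Both $U$ and $Q$ are convex and decreasing on $[0,1]$. They are at most $1$ at $c=0$ and equal $\alpha-1$ at $c=1$. So both lie between $\alpha-1$ and $\alpha-1+(2-\alpha)(1-c)$, and
$$\sigma+\frac1\sigma-2=\frac{(U-Q)^2}{UQ}\le\Big(\frac{2-\alpha}{\alpha-1}\Big)^2(1-c)^2\le\frac23(1-c)\le\frac{\psi^2}3\le2(\kappa-1).\qquad\square$$

**Theorem 3.2.** *Let $G:H\to\mathbb R$ be continuous and convex, and put*
$$A=\{x:G(x)\le\|x\|^2\},\qquad D=\{(f,h)\in H\times[0,\infty):G(f)\le\|f\|^2+h^2\}.$$
*There is a $\pi/2$-Lipschitzian mapping $R:H\to D$ such that $Rx=(x,0)$ for all $x\in A$.*

*Proof.* Replacing $G$ by $\max\{G,\|\cdot\|^2\}$ changes neither $A$ nor $D$. We may therefore define the continuous function $\rho(f)=(G(f)-\|f\|^2)^{1/2}$, which vanishes exactly on $A$. The proof has four steps.

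**Step 1.** *A family of minimizers.*

For $0<t<1$, the function
$$f\mapsto\|f-x\|^2+t\rho(f)^2$$
differs by a constant from $tG(f)+(1-t)\|f-x/(1-t)\|^2$. By Lemma 2.2, it has a unique minimizer $f=f(x,t)$, which is continuous in $(x,t)$, and
$$x=(1-t)f+tb\quad\text{with}\quad2b\in\partial G(f).\tag{3.3}$$
Comparison with the value at $x$ gives
$$\|f-x\|^2+t\rho(f)^2\le t\rho(x)^2.\tag{3.4}$$
Adding the minimality inequalities for two values of $t$ shows that $\rho(f(x,t))$ is nonincreasing in $t$. The same inequalities then show that $\|f(x,t)-x\|$ is nondecreasing in $t$.

**Step 2.** *Definition and continuity of $R$.*

For $x\notin A$ and $0\le\psi<\alpha$, put
$$Z(x,\psi)=\tau(\psi)\rho(f)-\|f-x\|,\qquad f=f(x,\theta(\psi)).$$
This function is continuous, and it is nondecreasing in $\psi$ by Step 1 and Lemma 3.1. We have $Z(x,0)\le0$. As $\psi\to\alpha$, (3.4) gives $f\to x$, so $Z(x,\psi)$ becomes positive. Hence $Z(x,\cdot)$ has a zero.

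At a zero we have $\rho(f)>0$, since otherwise $x=f\in A$. As $\tau$ is strictly increasing, the zero $\psi(x)$ is unique. The function $Z(x,\cdot)$ is negative to its left and positive to its right, so $\psi(x)$ is continuous in $x$.

Take $\psi=\psi(x)$, $f=f(x,\theta(\psi))$ and $h=\rho(f)$, and define $Rx=(f,h)\in D$. On $A$, define $Rx=(x,0)$. By (3.4), $\|Rx-(x,0)\|\le\rho(x)$. Therefore $R$ is continuous on $H$.

For $x\notin A$, let $b$ be given by (3.3) with $t=\theta(\psi)$, and put $\nu=f-b=(f-x)/\theta$. Then $b$ and $\nu$ are continuous on $H\setminus A$, and $\|\nu\|=h\tan\psi$. Consequently,
$$x=f-\Gamma(\nu,h),\qquad\text{where}\quad\Gamma(\nu,h)=\theta\big(\arctan(\|\nu\|/h)\big)\,\nu.\tag{3.5}$$

**Step 3.** *For $x\notin A$ we have $\limsup_{x'\to x}\|Rx'-Rx\|/\|x'-x\|\le\alpha$.*

Primes will mark the data of $x'$, and all functions in (3.1) are evaluated at $\psi(x)$. Put $\xi=f'-f$ and $\omega=b'-b$. Both tend to $0$ as $x'\to x$. Let $u=\nu/\|\nu\|$, or any unit vector if $\nu=0$. Decompose each vector $y\in H$ as $y_1u+y_2$ with $y_2\perp u$.

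By (3.3),
$$2\langle b,\xi\rangle\le G(f')-G(f)\le2\langle b',\xi\rangle.$$
This gives $\langle\omega,\xi\rangle\ge0$ and $h'^2-h^2=-2\langle\nu,\xi\rangle+o(\|\xi\|)$. Since $h'\to h>0$,
$$h'-h=-\xi_1\tan\psi+o(\|\xi\|).\tag{3.6}$$
Hence
$$\|Rx'-Rx\|=(1+o(1))\|v\|,\qquad\text{where}\quad v=\frac{\xi_1}{\cos\psi}\,u+\xi_2.\tag{3.7}$$

The mapping $\Gamma$ is Fréchet differentiable at $(\nu,h)$, also when $\nu=0$. By the formula for $\tau'$, its derivative is
$$(\dot\nu,\dot h)\longmapsto\big(\varphi\dot\nu_1+(\theta-\varphi)\dot h\tan\psi\big)u+\theta\dot\nu_2.$$
We insert $\nu'-\nu=\xi-\omega$ and (3.6) into (3.5), and use the identities
$$1-\varphi+(\theta-\varphi)\tan^2\psi=\frac1{\alpha\cos\psi},\qquad1-\theta=\frac\kappa\alpha.$$
The result is
$$x'-x=\frac1\alpha(v_1u+\kappa v_2)+(\varphi\omega_1u+\theta\omega_2)+o(\|v\|+\|\omega\|).\tag{3.8}$$
Since $\varphi,\theta>0$, this implies $\|\omega\|=O(\|x'-x\|+\|v\|)$. So the remainder in (3.8) is $o(\|x'-x\|+\|v\|)$.

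Put $g=(\theta/\varphi)\xi_1u+\xi_2=\sigma v_1u+v_2$. Then
$$\langle\varphi\omega_1u+\theta\omega_2,\,g\rangle=\theta\langle\omega,\xi\rangle\ge0.$$
Also $\langle v_1u+\kappa v_2,g\rangle=\sigma v_1^2+\kappa\|v_2\|^2$. By (3.2) and $\kappa\ge1$,
$$(\sigma v_1^2+\kappa\|v_2\|^2)^2\ge(v_1^2+\|v_2\|^2)(\sigma^2v_1^2+\|v_2\|^2)=\|v\|^2\|g\|^2.$$
If $v\neq0$, taking the inner product of (3.8) with $g/\|g\|$ therefore yields
$$\|v\|\le\alpha\|x'-x\|+o(\|x'-x\|+\|v\|).$$
This is trivially true if $v=0$. Together with (3.7), it proves the claim.

**Step 4.** *$R$ is $\alpha$-Lipschitzian.*

By continuity and Step 3, $R$ is $\alpha$-Lipschitzian on every segment whose relative interior misses $A$. If a segment $[x,x']$ meets the closed set $A$, let $a$ and $a'$ be its first and last points in $A$. Then
$$\|Rx-Rx'\|\le\alpha\|x-a\|+\|a-a'\|+\alpha\|a'-x'\|\le\alpha\|x-x'\|.\qquad\square$$

For $G\equiv1$, the construction gives $R(tu)=(\sin(\alpha t)u,\cos(\alpha t))$ when $\|u\|=1$ and $0\le t\le1$. This is the bending used by Baillon [1]. It also shows that the constant is optimal, because a path in $D$ from $(u,0)$ to $(-u,0)$ has length at least $\pi$.

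In general, $D$ is obtained from the upper half-space by removing open balls centered on its boundary. The resulting surface is the dome familiar from hyperbolic geometry [6], although our estimate concerns the Hilbert metric.

Next we convert the height $h$ into a vector whose direction is adapted to a given vector $z$.

**Lemma 3.3.** *Let $E$ be an infinite-dimensional Hilbert space and $0<\varepsilon<1$. There are $K>0$ and $V:E\times[0,\infty)\to E$ such that*
$$\|V(z,h)\|=h,\qquad\langle z,V(z,h)\rangle\le\varepsilon h^2,$$
$$\|V(z,h)-V(z',h')\|\le K\|z-z'\|+(1+\varepsilon)|h-h'|.$$

*Proof.* Let $r$ be a retraction as in Lemma 2.1, with Lipschitz constant $\Lambda\ge1$. Put $V(z,0)=0$ and $V(0,h)=h\,r(0)$. Otherwise put
$$V(z,h)=h\,r\Big(-\frac{tz}{\|z\|}\Big),$$
where $t$ is the point of $[0,1]$ nearest to $1+\frac\varepsilon\Lambda\log\frac{\|z\|}{\varepsilon h}$.

Clearly $\|V\|=h$. If $\|z\|\ge\varepsilon h>0$, then $V=-hz/\|z\|$ and $\langle z,V\rangle\le0$. In the remaining cases, $\langle z,V\rangle\le h\|z\|\le\varepsilon h^2$.

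For fixed $z$, the mapping is continuous in $h$, and $|\partial t/\partial h|\le\varepsilon/(\Lambda h)$. So it is $(1+\varepsilon)$-Lipschitzian in $h$. For fixed $h>0$, it is constant on the ball $\|z\|\le\varepsilon e^{-\Lambda/\varepsilon}h$, and its local Lipschitz constant at $z\ne0$ is at most $2\Lambda h/\|z\|$. We may take $K=2\Lambda e^{\Lambda/\varepsilon}/\varepsilon$. $\square$

The constant $K$ is large. To offset it, we need a shift-invariant convex function whose gradient varies very slowly in the directions vacated by the shift.

Let $E$ be complex $\ell^2$, regarded as a real Hilbert space. Give the unit circle $\mathbb T$ its normalized measure. Let $Y\subset L^2(\mathbb T;E)$ be the Hardy space, that is, the closed span of the functions $\zeta^kv$ with $k\ge0$ and $v\in E$. The shift $(Sy)(\zeta)=\zeta y(\zeta)$ is a linear isometry of $Y$ into itself. We identify $E$ with the constant functions, so that $E\perp SY$. For $0<\mu\le1$, define
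$$p(y)=\min_{w\in L^4(\mathbb T;E)}\big(\|y-w\|^2+\mu\|w\|_4^2\big),\tag{3.9}$$
where $\|\cdot\|$ is the $L^2$ norm. Lemma 2.2 applies, since $\|\cdot\|_4^2$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$.

**Lemma 3.4.** *The function $p$ has the following properties.*

(i) *It is continuous and convex, $p(Sy)=p(y)$, and $p(ty)=t^2p(y)$ for $t\ge0$.*

(ii) *There is a $5\sqrt\mu$-Lipschitzian mapping $z:Y\to E$ such that*
$$p(y+v)\le p(y)+\langle z(y),v\rangle+6\mu\|v\|^2\qquad(y\in Y,\ v\in E).$$

(iii) *If $0<\varepsilon<1$, $\|y\|\le1$ and $p(y)\le\|y\|^2-\varepsilon$, then $\|S^ny-y\|\ge\varepsilon^{5/2}\mu^2/3$ for all $n\ge1$.*

*Proof.* (i) This follows from Lemma 2.2 and (3.9), since multiplication by $\zeta$ is a surjective isometry of both $L^2$ and $L^4$.

(ii) Write $|\cdot|$ for the pointwise norm in $E$. Expanding gives
$$|w+v|^4+|w-v|^4\le2(|w|^2+3|v|^2)^2.$$
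Hence, for $w\in L^4$ and constant $v$,
$$\frac{\|w+v\|_4^2+\|w-v\|_4^2}2\le\Big(\frac{\|w+v\|_4^4+\|w-v\|_4^4}2\Big)^{1/2}\le\|w\|_4^2+3\|v\|^2.$$
Let $w$ be the minimizer in (3.9), and use $w\pm v$ as competitors for $y\pm v$. We obtain
$$p(y+v)+p(y-v)\le2p(y)+6\mu\|v\|^2.$$
Let $z(y)$ be the orthogonal projection of $\nabla p(y)$ onto $E$. Since $p(y-v)\ge p(y)-\langle z(y),v\rangle$, the asserted inequality follows.

For $y,y'\in Y$ and $v\in E$, we now have
$$p(y)+\langle\nabla p(y),y'+v-y\rangle\le p(y'+v)\le p(y')+\langle z(y'),v\rangle+6\mu\|v\|^2.$$
By Lemma 2.2(ii), this gives
$$\langle z(y)-z(y'),v\rangle-6\mu\|v\|^2\le\|y-y'\|^2.$$
Maximizing over $v$ yields $\|z(y)-z(y')\|^2\le24\mu\|y-y'\|^2$.

(iii) Put $t=\varepsilon^2\mu^2/2$ and $W=\{\zeta:|\zeta^n-1|<t\}$. The mapping $\zeta\mapsto\zeta^n$ preserves measure, so the measure $|W|$ is at most $t/2$. For the minimizer $w$, Hölder's inequality gives
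$$\langle y,w\rangle\le\|y1_{\mathbb T\setminus W}\|\,\|w\|+|W|^{1/4}\|w\|_4.$$
Therefore
$$\varepsilon\le\|y\|^2-p(y)=2\langle y,w\rangle-\|w\|^2-\mu\|w\|_4^2\le\|y1_{\mathbb T\setminus W}\|^2+\frac{|W|^{1/2}}\mu.$$
The last term is at most $\varepsilon/2$. Thus
$$\|S^ny-y\|\ge t\,\|y1_{\mathbb T\setminus W}\|\ge t\sqrt{\varepsilon/2}\ge\varepsilon^{5/2}\mu^2/3.\qquad\square$$

## 4. Separation theorems

We now prove the main theorem and derive its consequences for fixed point sets and iterative methods.

**Theorem 4.1.** *Let $H$ be an infinite-dimensional real Hilbert space and $L>\pi/2$. There are $\delta>0$, depending only on $L$, and a uniformly $L$-Lipschitzian mapping $T:B\to B$ such that*
$$\|T^nx-x\|\ge\delta\qquad\text{for all }x\in B\text{ and }n\ge1.$$
*In particular, $\|T^jx-T^kx\|\ge\delta$ whenever $j\ne k$.*

*Proof.* We identify $Y$ with a closed subspace of $H$ and proceed in four steps.

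**Step 1.** *Choice of the constants and of an invariant set.*

Choose $0<\varepsilon<1/3$ so small that $\lambda=(1-3\varepsilon)^{-1/2}$ satisfies $\alpha\lambda(1+2\varepsilon)\le L$. Take $K$ and $V$ from Lemma 3.3. Then choose $\mu>0$ with $6\mu\le\varepsilon$ and $5K\sqrt\mu\le\varepsilon$. With $p$ and $z$ as in Lemma 3.4, put
$$G(y)=p(y)+\varepsilon\max\{1,\|y\|^2\}\qquad(y\in Y).$$
This function is continuous and convex. Let $A$, $D$ and $R:Y\to D$ be given by Theorem 3.2.

Since $S$ preserves $G$ and the norm, $S(A)\subset A$. For $\|y\|\ge1$, membership in $A$ is the homogeneous condition $p(y)\le(1-\varepsilon)\|y\|^2$. Hence $P(A)\subset A\cap B$.

**Step 2.** *The mapping*
$$\Psi(f,h)=Sf+\lambda V(z(Sf),h)$$
*is $\lambda(1+2\varepsilon)$-Lipschitzian and sends $D$ into $A$.*

The two summands are orthogonal. If $f$ and $h$ change by $\Delta f$ and $\Delta h$, then $V(z(Sf),h)$ changes by at most $\varepsilon\|\Delta f\|+(1+\varepsilon)|\Delta h|$. This gives the Lipschitz bound.

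We have $\|\Psi(f,h)\|^2=\|f\|^2+\lambda^2h^2$. For $(f,h)\in D$, Lemmas 3.3 and 3.4 give
$$\begin{aligned}G(\Psi(f,h))&\le G(f)+\lambda\varepsilon h^2+6\mu\lambda^2h^2+\varepsilon\lambda^2h^2\\&\le\|f\|^2+(1+3\varepsilon\lambda^2)h^2\\&=\|f\|^2+\lambda^2h^2.\end{aligned}$$
So $\Psi(f,h)\in A$.

**Step 3.** *Definition of $T$ and the uniform Lipschitz bound.*

Let $P_Y$ be the orthogonal projection of $H$ onto $Y$, and put
$$T=P\circ\Psi\circ R\circ P_Y.$$
Then $T$ is $L$-Lipschitzian and takes its values in $A\cap B$. For $a\in A\cap B$, we have $Ra=(a,0)$, and hence $Ta=Sa\in A\cap B$. It follows that
$$T^n=S^{n-1}T\qquad(n\ge1).\tag{4.1}$$
Since $S$ is an isometry, every $T^n$ is $L$-Lipschitzian.

**Step 4.** *The orbits are separated.*

Let $x\in B$ and $a=Tx$. Since $a\in A\cap B$, we have $p(a)\le\|a\|^2-\varepsilon$. By (4.1) and Lemma 3.4(iii),
$$L\|T^nx-x\|\ge\|T^{n+1}x-Tx\|=\|S^na-a\|\ge\varepsilon^{5/2}\mu^2/3.$$
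Thus $\delta=\varepsilon^{5/2}\mu^2/(3L)$ has the required property. $\square$

In the next theorem the set $X$ need not be convex or even connected. We identify $H_0$ with $H_0\times\{0\}\subset H_0\oplus\ell^2$.

**Theorem 4.2.** *For every $L>\pi/2$ there is $\delta>0$ with the following property. Let $X$ be a nonempty closed subset of a Hilbert space $H_0$, and let $N:X\to X$ be nonexpansive. Then $N$ extends to a uniformly $L$-Lipschitzian self-mapping $T$ of $H_0\oplus\ell^2$ such that*
$$\|T^nw-w\|\ge\delta\operatorname{dist}(w,X)\qquad(w\in H_0\oplus\ell^2,\ n\ge1).\tag{4.2}$$
*If $X$ is bounded, $T$ can be chosen with bounded range.*

*Proof.* Choose $L_1>\pi/2$ and $0<\eta\le1$ with $L_1+(1+L_1)\eta\le L$. Let $T_1$ and $\delta_1$ be given by Theorem 4.1 for $\ell^2$ and $L_1$. By Lemma 2.3, we may take a nonexpansive extension $N:H_0\to H_0$; the argument works for any such extension.

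Put $\rho(b)=\eta\operatorname{dist}(b,X)$. Then $\rho(Nb)\le\rho(b)$. Define
$$T(b,y)=\Big(Nb,\ \rho(Nb)\,T_1P\big(y/\rho(b)\big)\Big),\tag{4.3}$$
where the second component is $0$ if $\rho(b)=0$. This extends the given mapping of $X$. By induction, with the same convention,
$$T^n(b,y)=\Big(N^nb,\ \rho(N^nb)\,T_1^nP\big(y/\rho(b)\big)\Big).\tag{4.4}$$

For numbers $s\ge s'>0$ we have
$$\|P(y/s)-P(y'/s')\|\le\frac{\|y-y'\|+s-s'}{s}.$$
Suppose that $\rho(b)\ge\rho(b')$. Using this inequality and $\rho(N^nb)\le\rho(b)$, we see that the second components of $T^n(b,y)$ and $T^n(b',y')$ differ by at most
$$L_1\|y-y'\|+(1+L_1)\eta\|b-b'\|.$$
The bound is immediate if $\rho(b')=0$. Hence $T$ is uniformly $L$-Lipschitzian.

Let $w=(b,y)$, $d=\|T^nw-w\|$ and $s=\rho(b)$. By (4.4), $|\rho(N^nb)-s|\le d$ and $\|y\|\le s+d$. If $s>0$, put $\bar y=P(y/s)$. Since $P$ is nonexpansive and fixes $T_1^n\bar y$,
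$$s\delta_1\le s\|T_1^n\bar y-\bar y\|\le\|sT_1^n\bar y-y\|\le2d.$$
In all cases, therefore,
$$\operatorname{dist}(w,X)\le\frac s\eta+\|y\|\le\Big(1+\frac4{\eta\delta_1}\Big)d,$$
which proves (4.2).

If $X$ is bounded, compose the extension $N$ with the projection onto the closed convex hull of $X$. Then (4.3) has bounded range. $\square$

**Corollary 4.3.** *Let $L>\pi/2$. Every bounded closed subset of $H_0$ is both the fixed point set and the periodic point set of a uniformly $L$-Lipschitzian self-mapping of a closed ball in $H_0\oplus\ell^2$.*

*Proof.* For a nonempty set, take $N$ to be the identity in Theorem 4.2 and restrict $T$ to a ball containing its range. For the empty set, use Theorem 4.1. $\square$

Finally we return to iterative methods. A *deterministic method* is any rule that chooses points $x_1,x_2,\ldots\in B$, where $x_k$ depends only on the values $Tx_1,\ldots,Tx_{k-1}$. Part (i) below is a finite version of the argument of [14]. Part (ii) combines Theorem 4.2 with a resisting oracle in the sense of [13].

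**Theorem 4.4.** *Let $B$ be the unit ball of $\ell^2$.*

(i) *Let $1\le L<\pi/2$. There are $M,\gamma>0$ such that, for each $\varepsilon\in(0,1)$, some deterministic method achieves*
$$\min_{k\le M\varepsilon^{-\gamma}}\|Tx_k-x_k\|\le\varepsilon$$
*for every uniformly $L$-Lipschitzian $T:B\to B$.*

(ii) *Let $L>\pi/2$. There is $\delta_0>0$ such that, for every deterministic method and every $m\ge1$, some uniformly $L$-Lipschitzian $T:B\to B$ with $T^{2m}$ constant satisfies*
$$\min_{k\le m}\|Tx_k-x_k\|\ge\delta_0.$$

The mappings in (ii) are asymptotically nonexpansive and have exactly one fixed point, so Theorem 1.1 applies to each of them.

*Proof.* (i) Fix a positive multiple $K$ of $4$ such that $q=L/\alpha+15K^{-1/2}<1$. Let $s_n(x)$ be the root mean square distance of $x,Tx,\ldots,T^{n-1}x$ from their mean.

Fix $x$ and $n=Km$. Write $a_k=T^kx$ and $s=s_n(x)$, and let $c$ be the mean of $a_0,\ldots,a_{n-1}$. Put $a_{k,t}=(1-t)a_k+tc$. We claim that
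$$s_m(a_{k,t})\le qs\quad\text{for some }0\le k<n\text{ and }t\in\{0,1/K,\ldots,1\}.\tag{4.5}$$

Call $k<n$ *good* if $\|a_k-c\|\le3s$. At most $n/9$ indices are not good. Given $n\le j<n+m$, choose a good $i\in[3n/4,n)$ and put $l=j-i\le n/2$. There is $k<n/2$ such that $k$ and $k+l$ are both good. Then $\|a_j-a_{k+l}\|\le L\|a_i-a_k\|\le10s$. Thus
$$\|a_j-c\|\le13s\qquad(n\le j<n+m).\tag{4.6}$$

Consider the array $(T^ja_{k,t}-c)_{0\le j<m,\ 0\le k<n}$ with the root mean square norm. Split it orthogonally into the array of its averages over $k$ and the remainder. Denote their norms by $v_t$ and $u_t$, respectively. The plane curve $t\mapsto(u_t,v_t)$, $0\le t\le1$, is $Ls$-Lipschitzian, and $u_1=0$. By (4.6) and the Cauchy–Schwarz inequality,
$$v_0\le\frac1n\sum_{j<m}\big(\|a_j-c\|+\|a_{n+j}-c\|\big)\le14K^{-1/2}s.$$
Apply Lemma 2.4 to the curve $(u_t,v_t-v_0)$, and round $t$ to a multiple of $1/K$. We obtain $u_t^2+v_t^2\le q^2s^2$. The left side is at least the average over $k$ of $s_m(a_{k,t})^2$, which proves (4.5).

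A point as in (4.5) can be found with at most $3n^2$ evaluations, by testing all candidates. Start with $x=0$ and $n=K^{J+1}$, and repeat this step $J$ times. After $O(K^{2J})$ evaluations we have a point $x$ with $s_K(x)\le q^J$. Hence $\|Tx-x\|\le\sqrt{2K}\,q^J$. Taking the least $J$ for which this is at most $\varepsilon$ proves (i).

(ii) Write the space as $H_0\oplus\ell^2$ with $H_0=\ell^2$. Put $a=(8m)^{-1/2}$, and let $[t]$ denote the point of $[0,a]$ nearest to $t$. Given orthonormal vectors $e_1,\ldots,e_{2m}\in H_0$, define
$$Nb=ae_1+\sum_{i=1}^{2m-1}[\langle b,e_i\rangle]\,e_{i+1},\qquad b^*=a\sum_{i=1}^{2m}e_i.$$
Then $N$ is nonexpansive, $Nb^*=b^*$, and $N^{2m}\equiv b^*$. Both $\|Nb\|$ and $\|Nb-b^*\|$ are at most $1/2$. Define $T$ by (4.3) with $X=\{b^*\}$. It maps $B$ into $B$, is uniformly $L$-Lipschitzian, and satisfies (4.2). By (4.4), $T^{2m}$ is constant.

We choose the vectors $e_i$ while the method runs. When it selects $x_k=(b_k,y_k)$ with $k\le m$, choose a unit vector $e_k$ orthogonal to $b_1,\ldots,b_k$ and to $e_1,\ldots,e_{k-1}$. At the end, complete the orthonormal system with vectors orthogonal to $b_1,\ldots,b_m$.

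Then $\langle b_k,e_i\rangle=0$ for $i\ge k$. So $Nb_k$, $\|b_k-b^*\|$ and $\|Nb_k-b^*\|$ are determined by $b_k$ and $e_1,\ldots,e_k$. The value $Tx_k$ can therefore be supplied at step $k$, and later choices do not change it. Finally, $\|b_k-b^*\|\ge a\sqrt m>1/3$. By (4.2), $\|Tx_k-x_k\|\ge\delta/3$ for all $k\le m$. $\square$

**Remark 4.5.** By Theorem 1.2, the conclusions of Theorem 4.1 and Corollary 4.3 fail for every $L<\pi/2$. So does that of Theorem 4.2, as one sees by letting $N$ interchange two points. Thus the constant $\pi/2$ cannot be lowered in these results. Our $\delta$ tends to $0$ as $L\downarrow\pi/2$, and we have not determined whether every uniformly $\pi/2$-Lipschitzian self-mapping of a Hilbert ball has approximate fixed points.

## References

[1] J.-B. Baillon, *Quelques aspects de la théorie des points fixes dans les espaces de Banach I*, Séminaire d'analyse fonctionnelle, École Polytechnique (1978–1979), exp. VII.

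[2] M. Baronti, E. Casini, and C. Franchetti, *The retraction constant in some Banach spaces*, J. Approx. Theory **120** (2003), 296–308.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.

[5] P. Cholamjiak, W. Cholamjiak, and S. Suantai, *A hybrid method for a countable family of Lipschitz generalized asymptotically quasi-nonexpansive mappings and an equilibrium problem*, Commun. Korean Math. Soc. **28** (2013), no. 2, 335–351.

[6] D. B. A. Epstein and A. Marden, *Convex hulls in hyperbolic space, a theorem of Sullivan, and measured pleated surfaces*, London Math. Soc. Lecture Note Ser. **111** (1987), 113–253.

[7] K. Goebel and W. A. Kirk, *A fixed point theorem for transformations whose iterates have uniform Lipschitz constant*, Studia Math. **47** (1973), 135–140.

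[8] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[9] T. H. Kim and H. K. Xu, *Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal. **64** (2006), 1140–1152.

[10] E. A. Lifschitz, *Fixed point theorems for operators in strongly convex spaces*, Voronež. Gos. Univ. Trudy Mat. Fak. **16** (1975), 23–28.

[11] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[12] Y. Ma, *The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces*, arXiv:2612.05799 (2026).

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] D. Tingley and M. Tingley, *The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space*, arXiv:2612.23254 (2026).
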